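\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\UF}{\mathrm{U}_1}
\newcommand{\FOt}{\mathrm{FO}^2}
\newcommand{\MSO}{\mathrm{MSO}}
\newcommand{\MSOf}{\mathrm{MSO}_{\mathrm{fin}}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\flag}{\mathrm{flag}}
\newcommand{\tp}{\mathrm{type}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Dom}{\mathit{Dom}}

\begin{document}

\title{On the uniform one-dimensional fragment\\ with freely used built-in relations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uniform one-dimensional fragment $\UF$ generalizes two-variable logic to relations of arbitrary arity. We study $\UF$ with built-in relations that are exempt from the uniformity condition. We prove that over countable structures, whatever the built-in relations are, the uninterpreted relations of a sentence can be eliminated: their existence is effectively expressible in monadic second-order logic with a finiteness predicate. Hence $\UF$, with free use of all relations definable in that monadic logic, is decidable over every class of countable structures over which the monadic logic is decidable. Examples are the infinite binary tree, countable linear orders and finite graphs of bounded clique-width. It follows that $\UF(\leq)$, the logic with one freely used linear order, is decidable, which answers a question of Kuusisto. We also show that its satisfiability problem is $\mathrm{2EXPSPACE}$-complete.
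\end{abstract}

\section{Introduction}

Two-variable logic $\FOt$ has a $\mathrm{NEXPTIME}$-complete satisfiability problem \cite{GKV97}, but it cannot say that a relation is an order or an equivalence. Much research has therefore concerned $\FOt$ with \emph{built-in} relations, whose interpretation is confined to a fixed class, next to arbitrary uninterpreted relations. Decidability is known, for example, for a linear order \cite{Otto01}, for two equivalences \cite{KO12} and for a transitive relation \cite{Mic26}. Each of these results has a proof designed for the class in question.

The \emph{uniform one-dimensional fragment} $\UF$ of Hella and Kuusisto \cite{HK14} carries $\FOt$ over to relations of higher arity. Its quantifiers come in blocks that leave at most one variable free. Its \emph{uniformity condition} requires the higher arity atoms combined under a block to have the same set of variables. Equality is exempt from this condition, and the logic is still $\mathrm{NEXPTIME}$-complete \cite{KK14}.

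It is natural to ask which other relations can be used as freely as equality. One equivalence can, and the resulting logic is $\mathrm{2NEXPTIME}$-complete. Two equivalences or one transitive relation lead to undecidability \cite{KK15}. Kuusisto \cite{Kuu16} asked whether $\UF(\leq)$, with one freely used linear order, is decidable. Iso-Tuisku and Kuusisto \cite{IK18} then proved that one order obeying the uniformity condition gives a $\mathrm{NEXPTIME}$-complete logic, while two freely used orders give an undecidable one.

In this article we give a general criterion. Let $\MSOf$ be monadic second-order logic ($\MSO$) with a predicate stating that a set is finite. We allow every $\MSOf$-formula over the built-in and unary relations to be used freely, with any number of free variables. We prove that for each sentence of the resulting logic, the existence of suitable uninterpreted relations is expressible in $\MSOf$ over countable structures (Theorem~\ref{main}). The translation is effective and makes no assumption about the built-in relations. Thus, on a class of countable structures, \emph{every decidability theorem for $\MSOf$ is also a decidability theorem for this extension of $\UF$}. In particular, Rabin's tree theorem \cite{Rab69} survives the addition of uniformly used relations of all arities. We obtain decidability over linear orders, trees, any number of nested equivalences, and finite graphs of bounded clique-width.

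We then determine the complexity of the case asked about in \cite{Kuu16}. Satisfiability for $\UF(\leq)$ is $\mathrm{2EXPSPACE}$-complete over all linear orders, over well-orders, over finite orders and over $\omega$ (Theorem~\ref{complexity}).

The difficulty caused by free use is visible in the sentence
\[
\forall x\exists y\exists z\bigl((S(x,y,z)\wedge R(y,z))\vee(S'(x,y,z)\wedge\neg R(y,z))\bigr),
\]
where $S$ and $S'$ are built in. A single fact $R(b,c)$ may here serve infinitely many elements $x$. In fact the sentence describes an arbitrary propositional satisfiability problem whose clauses are elements and whose variables are pairs. A monadic formula cannot quantify over truth assignments to pairs. Our main combinatorial result shows that quantification over sets of \emph{clauses} is enough.

Higher arity quantification has been eliminated in other settings. Gr\"adel and Rosen \cite{GR99} showed that existential second-order logic with two first-order variables defines only recognizable sets of words and trees. Eiter, Gottlob and Gurevich \cite{EGG00} proved regularity for certain prefix classes over words with successor, and Hella and Kuusisto \cite{HK16} eliminated quantified accessibility relations from polyadic Boolean modal logic. Kotek, Veith and Zuleger \cite{KVZ16} combined two-variable logic with counting and $\MSO$ over a reduct of bounded tree-width, on finite structures. We borrow tables and the normal form from \cite{HK14,KK14}. Our peeling operation is a variant of the removal of autarkies \cite{MS85}. The idea of recording a sparse orientation by vertex colours appears in \cite{Cou03}.

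\section{Preliminaries}

Countable means finite or countably infinite, and $[n]$ denotes $\{1,\dots,n\}$. We use the following standard \emph{colouring fact}. A digraph of out-degree at most $\Delta$ can be coloured with $2\Delta+1$ colours so that distinct adjacent vertices get different colours. Indeed, every finite subgraph has a vertex with at most $2\Delta$ neighbours, and the infinite case follows by compactness.

Let $\tau$ be a finite relational vocabulary of built-in symbols, and let $V$ be a disjoint supply of uninterpreted relation symbols of all positive arities. A \emph{background formula} is an $\MSOf$-formula without free set variables that uses only equality, $\tau$ and unary symbols of $V$. An \emph{$X$-atom} is an atom over $V$ whose set of variables is exactly $X$. The logic $\UF[\tau]$ is the least set $\mathcal F$ of formulae with the following properties.
\begin{enumerate}
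\item All background formulae and all atoms $R(x,\dots,x)$ with $R\in V$ are in $\mathcal F$.
\item $\mathcal F$ is closed under Boolean connectives.
\item Let $X\subseteq\{x_0,\dots,x_k\}$, and let $\psi$ be a Boolean combination of $X$-atoms and members of $\mathcal F$ with free variables among $x_0,\dots,x_k$. Then $\exists x_1\dots\exists x_k\,\psi$ and $\exists x_0\dots\exists x_k\,\psi$ are in $\mathcal F$.
\end{enumerate}
If the only background formulae allowed are unary atoms and equalities, we get $\UF$. If we also allow atoms of built-in binary relations $R_1,\dots,R_k$, we get the logic $\UF(R_1,\dots,R_k)$ of \cite{Kuu16}. A logic is \emph{decidable over} a class $\mathcal K$ of $\tau$-structures if it is decidable whether a sentence has a model with its $\tau$-reduct in $\mathcal K$.

A \emph{matrix} is a Boolean combination of background formulae and $X$-atoms, for a specified nonempty set $X$ of \emph{live} variables. A sentence is in \emph{normal form} if it is a conjunction
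\[
\bigwedge_j\forall\bar x\,\alpha_j(\bar x)\ \wedge\ \bigwedge_{i\in[m]}\forall x\bigl(P_i(x)\rightarrow\exists\bar y\,\beta_i(x,\bar y)\bigr),
\]
where the $\alpha_j$ and $\beta_i$ are matrices. The variable $x$ need not be live in $\beta_i$.

\begin{proposition}[cf.\ \cite{KK14}]\label{normal}
Each $\UF[\tau]$-sentence $\varphi$ can be transformed in polynomial time into a sentence $\varphi'$ in normal form, with only unary new symbols, such that the models of $\varphi$ are the reducts of the models of $\varphi'$. If all background formulae of $\varphi$ are atoms, so are those of $\varphi'$.
\end{proposition}
\begin{proof}
Replace each atom $R(x,\dots,x)$ by a fresh $P_R(x)$ and add $\forall x(P_R(x)\leftrightarrow R(x,\dots,x))$. Then repeatedly take an innermost block $\theta(x)=\exists\bar y\,\psi$, replace it by a fresh $P_\theta(x)$, and add $\forall x(P_\theta(x)\rightarrow\exists\bar y\,\psi)$ and $\forall x\forall\bar y(\psi\rightarrow P_\theta(x))$. If $\theta$ is a sentence, use a fresh $x$ in these conjuncts, which makes $P_\theta$ constant. Replace $\theta$ by $P_\theta(z)$, where $z$ is quantified in the enclosing block. At the top level use a fresh $z$, quantified universally.
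\end{proof}

A \emph{clause system of width $r$} consists of a countable set of \emph{literals}, a partition of the literals into \emph{sites} of size at most $r$, a countable set of \emph{clauses}, and an incidence relation between literals and clauses. One should think of a site as a variable with at most $r$ values. We treat a clause as the set of its literals, which may be infinite, although two clauses may have the same literals. A clause \emph{meets} a site if it contains one of its literals, and it meets a set of sites if it meets one of them. A set of literals is \emph{consistent} if it has at most one literal in each site, and it \emph{hits} the clauses that it intersects. The system is \emph{satisfiable} if some consistent set hits all clauses.

Let $\varphi$ be in normal form, let $\rho$ be its set of uninterpreted symbols of arity at least two, and let $k$ bound the sizes of its live sets. Let $\mathfrak A$ be a countable \emph{base structure}, meaning that it interprets $\tau$ and the unary symbols of $\varphi$. A \emph{support} is a nonempty set $e\subseteq A$ with $|e|\leq k$. A \emph{table} on $e$ assigns truth values to the facts $R(\bar a)$ such that $R\in\rho$ and the set of entries of $\bar a$ is exactly $e$. Tables on different supports count as different. If an assignment maps the live set of a matrix onto $e$, then $\mathfrak A$ and a table on $e$ determine the truth value of the matrix. The table is \emph{admissible} if it makes each $\alpha_j$ true under all such assignments.

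We define a clause system $S(\varphi,\mathfrak A)$. Its literals are the admissible tables, and those on one support form a site. Its clauses are the pairs $(a,i)$ with $a\in P_i$. A table on $e$ belongs to $(a,i)$ if it makes $\beta_i$ true under some assignment that sends $x$ to $a$ and maps the live set onto $e$. The width has a bound computable from $\varphi$.

\begin{proposition}\label{tables}
$\mathfrak A$ expands to a model of $\varphi$ if and only if every support has an admissible table and $S(\varphi,\mathfrak A)$ is satisfiable.
\end{proposition}
\begin{proof}
Tables on different supports concern different facts, and facts with more than $k$ distinct entries are never evaluated. So interpreting $\rho$ amounts to choosing a table on each support independently. The universal conjuncts hold exactly when all chosen tables are admissible. In that case the other conjuncts hold exactly when the chosen tables hit all clauses.
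\end{proof}

\section{Satisfiability of clause systems}

In this section we identify a sufficient condition for satisfiability that does not quantify over unbounded sets of literals. We then show that every satisfiable system can be made to meet the condition by shrinking its clauses in a definable way.

Fix a system of width $r$. A set $B$ of sites \emph{serves} a set $Y$ of clauses if
\begin{itemize}
\item some consistent subset of $\bigcup B$ hits all clauses of $Y$, and
\item for each $\ell\in\bigcup B$ that lies in an infinite clause of the system, some such subset contains $\ell$.
\end{itemize}
The system is \emph{peelable} if for each nonempty finite set $Y$ of finite clauses there is a set $B$ of at most $r+1$ sites such that
\[
Y_B:=\{c\in Y\mid c\text{ meets }B\}
\]
is nonempty and is served by $B$.

\begin{lemma}\label{sound}
Every peelable system is satisfiable.
\end{lemma}
\begin{proof}
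For a finite set $Y$ of finite clauses, let $E(Y)$ be the finite set of sites met by its members. A \emph{plan} for $Y$ consists of a partition of $E(Y)$ into parts of size at most $r+1$ and a map sending each $c\in Y$ to a site met by $c$, such that each part serves the clauses sent into it.

Plans exist by induction on $|Y|$. For nonempty $Y$, take $B$ from the definition of peelability. We may discard its sites outside $E(Y)$. The set $Y\setminus Y_B$ has a plan, and $E(Y\setminus Y_B)$ is disjoint from $B$. Add $B$ as a part, send $Y_B$ into it, and make the remaining sites of $E(Y)$ singleton parts.

A plan for $Y$ restricts to a plan for each $Y'\subseteq Y$, since sites outside $E(Y')$ play no role in hitting $Y'$. Each $Y$ has finitely many plans. Apply K\"onig's lemma to an increasing sequence of finite sets that exhausts the finite clauses. We get a sequence of plans each of which extends the previous one. Their union has parts of size at most $r+1$ and sends every finite clause into a part. Each part occurs in all but finitely many of the plans and has only finitely many consistent subsets. Hence it serves all the clauses sent into it. Make the sites not yet covered singleton parts.

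An infinite clause meets infinitely many parts. As there are countably many clauses, we can choose a literal from each infinite clause so that different clauses use different parts. In each part, take a consistent set that hits the clauses sent into the part and contains the chosen literal, if there is one. The union of these sets is consistent and hits every clause.
\end{proof}

We now view a clause system as a two-sorted structure with the incidence relation and the relation of lying in the same site.

\begin{theorem}\label{shrink}
Given $r$, one can compute a first-order formula $\varepsilon_r(c,\ell,\bar U)$ with the following property. In every satisfiable clause system of width $r$ there are sets $\bar U$ of clauses such that replacing each clause $c$ by
\[
c^*:=\{\ell\in c\mid\varepsilon_r(c,\ell,\bar U)\}
\]
gives a peelable system.
\end{theorem}

\begin{proof}
We first construct the clauses $c^*$ and then check that they are definable. The idea is to give each literal of a minimal partial solution a clause of its own, on which information about the literal can be stored. We use this information to discard wrong literals, round by round. Where this fails, we find a small set of interchangeable sites that can be peeled off.

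\medskip\noindent\emph{Step 1: marks and spare sites.}
Call a consistent set $T$ \emph{sufficient} if each clause is hit by $T$ or meets infinitely many sites disjoint from $T$. A solution is sufficient.

The intersection $T$ of a nonempty chain of sufficient sets is sufficient. For suppose that $c$ is not hit by $T$ and meets only finitely many sites disjoint from $T$. Then every member of the chain hits $c$, and by consistency it does so in one of these sites. These sites contain finitely many literals, none in $T$, so some member of the chain omits them all. This is a contradiction.

By Zorn's lemma we can fix a minimal sufficient set $T$. Call the sites disjoint from $T$ \emph{free}. For $t\in T$, choose a clause $c_t$ witnessing that $T\setminus\{t\}$ is not sufficient. Then $c_t$ meets only finitely many free sites, and $c_t\cap T=\{t\}$. We call the clauses $c_t$ \emph{marks}. Let $\Lambda_1$ be the set of literals that lie in exactly one mark, and put $\pi(\ell)=t$ when that mark is $c_t$. Thus $T\subseteq\Lambda_1$ and $\pi(t)=t$ for $t\in T$.

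Let $G$ be the set of clauses not hit by $T$. We choose a set of free sites, called \emph{spare}, such that
\begin{itemize}
\item each clause of $G$ meets infinitely many spare sites, and
\item the sets $\pi(\Lambda_1\cap w)$, for spare $w$, are pairwise disjoint.
\end{itemize}
To do so, list $G$ with every member repeated infinitely often. At each step pick a new free site met by the current clause. Avoid the sites met by a mark $c_t$ with $t\in\pi(\Lambda_1\cap w)$ for a previously picked $w$. This excludes only finitely many free sites.

\medskip\noindent\emph{Step 2: one round.}
We construct sets $T=T_1\supseteq T_2\supseteq\cdots$ and $\Lambda_1\supseteq\Lambda_2\supseteq\cdots$ with $T_i\subseteq\Lambda_i$ and $\pi(\Lambda_i)\subseteq T_i$. Let $C_i$ be the set of clauses hit by $T_i$. For a site $e$ put
\[
M_i(e):=\pi(\Lambda_i\cap e),
\]
and for a literal $\ell\in e$ put $M_i(\ell):=M_i(e)$. Note that $t\in M_i(t)$ for $t\in T_i$. We describe round $i$, writing $M$ for $M_i$.

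For $K\subseteq T_i$, let $B_K$ consist of the sites of the members of $K$ and the spare sites $w$ with $M(w)\cap K\neq\emptyset$. Call a nonempty $K$ a \emph{cluster} if $M(e)=K$ for all $e\in B_K$. Clusters are pairwise disjoint and have size at most $r$. For a cluster $K$, the set $B_K$ has $|K|$ sites that are not free and at most one spare site. The \emph{cell} of $t\in K$ is
\[
\{\ell\in\Lambda_i\cap\textstyle\bigcup B_K\mid\pi(\ell)=t\}.
\]
Every site of $B_K$ intersects every cell of $K$. A clause \emph{splits} $K$ if it contains some but not all literals of one of these cells.

List the clusters in a sequence of length at most $\omega$ and treat them in turn, maintaining a set $T'$ which initially is $T_i$. At the turn of $K$ there are two cases.
\begin{itemize}
\item If no clause of $C_i$ disjoint from $T'\setminus K$ splits $K$, we \emph{release} $K$, that is, remove its members from $T'$.
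\item Otherwise we \emph{keep} $K$. We choose such a splitting clause $d_K$, an element $t_K\in K$, and a literal $\ell_K$ in the cell of $t_K$, so that $d_K$ contains exactly one of $t_K$ and $\ell_K$.
\end{itemize}
Let $T_{i+1}$ consist of the members of $T_i$ that are never removed. For each kept cluster $K$ we have
\begin{equation}\label{private}
d_K\cap T_{i+1}\subseteq K.
\end{equation}
Let $D$ be the set of the clauses $d_K$. By \eqref{private}, if $t_K\in d_{K'}$, then $K=K'$.

Form a digraph on $T_i$ with the following arcs:
\begin{enumerate}
\item from $t$ to each member of $M(t)$;
\item from $t$ to each member of $M(w)$, if $w$ is spare and $t\in M(w)$;
\item from $t_K$ to $t_{K'}$, if $t_{K'}\in d_{K'}$ and $d_{K'}$ is the only clause of $D$ containing $\ell_K$.
\end{enumerate}
Every vertex has a loop and out-degree at most $2r+1$. The colouring fact gives a map $\chi:T_i\rightarrow[2(2r+1)^3+1]$ under which each vertex differs from all other vertices that it reaches in at most three steps.

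Give $d\in D$ the colour $\chi(t_K)$ if $d=d_K$ and $t_K\in d$. There is at most one such $K$. If there is none, give $d$ the colour $0$. For $\ell\in\Lambda_i$ define
\[
\flag(\ell):=
\begin{cases}
0&\text{if $\ell$ lies in no clause of $D$,}\\
1&\text{if $\ell$ lies in exactly one, and its colour is $\chi(\pi(\ell))$,}\\
2&\text{otherwise.}
\end{cases}
\]
Let $\tp(\ell):=(\flag(\ell),\chi(M(\ell)))$. We end the round by putting
\[
\Lambda_{i+1}:=\{\ell\in\Lambda_i\mid\pi(\ell)\in T_{i+1}\text{ and }\tp(\ell)=\tp(\pi(\ell))\}.
\]
Clearly $T_{i+1}\subseteq\Lambda_{i+1}$. The literals of $\Lambda_i\setminus\Lambda_{i+1}$ are \emph{discarded} in round $i$.

\medskip\noindent\emph{Step 3: the number of rounds is bounded.}
We first show that $\ell_K$ is discarded for each kept cluster $K$. If $t_K\notin d_K$, then $\flag(t_K)=0$ by \eqref{private}, while $\ell_K\in d_K$ gives $\flag(\ell_K)\neq0$. If $t_K\in d_K$, then $\flag(t_K)=1$ and $\ell_K\notin d_K$. In this case $\flag(\ell_K)=1$ would give an arc from $t_K$ to some $t_{K'}\neq t_K$ of the same colour, which is impossible. In both cases the types of $\ell_K$ and $t_K=\pi(\ell_K)$ differ.

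For $t\in T$, let $N(t)$ consist of the sites of the members of $M_1(t)$ and the spare sites $w$ with $M_1(w)\cap M_1(t)\neq\emptyset$. It has at most $2r$ members. We claim that if $t\in T_{i+1}$, then round $i$ discards a literal of $\bigcup N(t)$.

Suppose not, and put $K:=M(t)$. For each $t'\in K$, the site of $t$ contains a literal $\ell\in\Lambda_i$ with $\pi(\ell)=t'$. As $\ell$ is not discarded,
\[
\chi(M(t'))=\chi(K).
\]
In particular, some member of $M(t')$ has the colour of $t$. It is reached from $t$ in two steps, so it is $t$. Hence every member of $K$ has an arc to $t$, and so reaches every member of $M(t')$ in three steps. A member of $K$ and a member of $M(t')$ therefore have the same colour only if they are equal. Thus $M(t')=K$.

Next let $w$ be spare with $t'\in M(w)\cap K$. No literal of $w$ is discarded, so $\chi(M(w))=\chi(M(t'))=\chi(K)$. Every member of $K$ reaches every member of $M(w)$ in two steps, through $t'$. As before, $M(w)=K$.

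So $K$ is a cluster. It is kept, because $t\in T_{i+1}$. Then $\ell_K$ is discarded, and $B_K\subseteq N(t)$ gives a contradiction. This proves the claim.

The set $\bigcup N(t)$ has at most $h:=2r^2$ literals, and one of them is $t$, which is not discarded while it remains in the sets $T_i$. Consequently $T_{h+1}=\emptyset$.

\medskip\noindent\emph{Step 4: the new clauses.}
For $i\in[h]$, let $Z_i$ be the set of sites $e$ with
\[
\emptyset\neq M_i(e)\subseteq T_i\setminus T_{i+1}.
\]
A site in $Z_i$ has no literal in $\Lambda_{i+1}$, so the sets $Z_i$ are pairwise disjoint. If $K$ is released in round $i$, then $B_K\subseteq Z_i$.

Call $t\in T$ \emph{tight} if it is released in a cluster $K$ such that $B_K$ has no spare site. Call a site $e$ tight if $e\in Z_i$ for some $i$ and $M_i(e)$ has a tight member. If $K$ is released and $B_K$ has no spare site, then all its sites are tight. A spare site $w$ is never tight, since $w\in B_K$ whenever $M_i(w)$ intersects a cluster $K$ of round $i$.

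Every clause lies in $G$ or in exactly one of the sets $C_i\setminus C_{i+1}$. Define
\[
c^*:=
\begin{cases}
c\cap\Lambda_i\cap\bigcup Z_i&\text{if }c\in C_i\setminus C_{i+1},\\
\{\ell\in c\mid\text{the site of $\ell$ is not tight}\}&\text{if }c\in G.
\end{cases}
\]
For $c\in G$, the clause $c^*$ is infinite because of the spare sites.

\medskip\noindent\emph{Step 5: peelability.}
Let $Y$ be a nonempty finite set of clauses $c$ with $c^*$ finite. Then $Y\cap G=\emptyset$, so $Y_i:=Y\cap(C_i\setminus C_{i+1})$ is nonempty for some $i$. For $c\in Y_i$, the set $c\cap T_i$ is nonempty and all its members are released in round $i$. It is therefore contained in $c^*$, and so it is finite. Among the finitely many clusters of round $i$ that intersect a clause of $Y_i$, let $K$ be the last in the list.

At the turn of $K$ the other ones have been released, so all clauses of $Y_i$ are disjoint from $T'\setminus K$. Since $K$ was released, none of them splits $K$. Hence, if $c\in Y_i$ and $c^*$ meets $B_K$, then $c^*$ contains a whole cell of $K$. By the choice of $K$ there is such a $c$. For $c\in Y\setminus Y_i$, the clause $c^*$ does not meet $B_K$, because the sets $Z_j$ are disjoint.

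To show that $B_K$ serves the new clauses of $Y$ that meet it, it thus suffices to find consistent subsets of $\bigcup B_K$ that intersect every cell. The set $K$ is one. Now suppose that $\ell\in\bigcup B_K$ lies in an infinite clause $c^*$, and recall that every site of $B_K$ intersects every cell.
\begin{itemize}
\item If $c\notin G$, then $c\in C_i\setminus C_{i+1}$, since the site of $\ell$ is in $Z_i$. So $\ell\in\Lambda_i$, and $\ell$ lies in a cell. There are at least $|K|-1$ other sites in $B_K$, which we use for the other cells.
\item If $c\in G$, then the site of $\ell$ is not tight, so $|B_K|=|K|+1$. We take $\ell$ and use the other $|K|$ sites for the $|K|$ cells.
\end{itemize}
As $|B_K|\leq r+1$, the new system is peelable.

\medskip\noindent\emph{Step 6: definability.}
Label each clause with its membership in the set of marks, in each $C_i$ and in the set $D$ of each round, together with its colour in that set. Label the mark $c_t$ also with whether $t$ is tight, with the rounds $i$ such that $t\in T_i$, and with the colour and type of $t$ in those rounds. The number of possible labels is bounded by a computable function of $r$. Let $\bar U$ be the label classes.

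The set $\Lambda_1$ and the map $\ell\mapsto c_{\pi(\ell)}$ are first-order definable from $\bar U$. Given a definition of $\Lambda_i$, we can define the type of each of its literals $\ell$ and compare it with the type recorded on $c_{\pi(\ell)}$. This defines $\Lambda_{i+1}$. The sets $Z_i$, the tight sites and the relation $\ell\in c^*$ are then definable too. The formulae used depend only on $r$.
\end{proof}

\section{$\UF$ and monadic second-order logic}

We can now eliminate the uninterpreted relations.

\begin{theorem}\label{main}
For each sentence $\varphi$ of $\UF[\tau]$ one can compute an $\MSOf$-sentence $\varphi^*$ over $\tau$ and the unary symbols of $\varphi$ such that a countable base structure satisfies $\varphi^*$ if and only if it expands to a model of $\varphi$.
\end{theorem}
\begin{proof}
The new symbols of Proposition~\ref{normal} are unary and can be quantified existentially, so assume that $\varphi$ is in normal form. Admissibility of a given table on a tuple of distinct elements is expressed by a background formula, and so is membership of the table in a clause $(x,i)$. In particular, we can say that every support has an admissible table. By Proposition~\ref{tables}, it remains to express that $S(\varphi,\mathfrak A)$ is satisfiable.

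Let $r$ bound the width. A set that hits $c^*\subseteq c$ also hits $c$. So by Lemma~\ref{sound} and Theorem~\ref{shrink}, the system is satisfiable if and only if there are sets $\bar U$ of clauses for which $\varepsilon_r$ defines a peelable system. Serving is a first-order condition on at most $r+1$ sites. The whole statement therefore uses only first-order quantifiers, quantifiers over sets of clauses, and finiteness tests for sets of clauses and for definable sets of literals.

All of these can be simulated in $\mathfrak A$. A set of clauses is an $m$-tuple of subsets of $A$. A literal is represented by an enumeration of its support and one of finitely many truth assignments, and equality of the represented literals is definable. A quantifier over literals thus becomes a finite disjunction or conjunction of quantifiers over tuples. Finally, a definable set of literals is finite exactly when the union of their supports is finite, and this union is a definable subset of $A$.
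\end{proof}

On finite structures the finiteness predicate is trivial, so there the translation is into plain $\MSO$. Since $\UF[\tau]$ contains every $\MSOf$-sentence over $\tau$, the theorem also gives an exact criterion for decidability.

\begin{corollary}\label{transfer}
Let $\mathcal K$ be a class of countable $\tau$-structures. Then $\UF[\tau]$ is decidable over $\mathcal K$ if and only if $\MSOf$ is.
\end{corollary}

\begin{corollary}\label{examples}
$\UF[\tau]$ is decidable over each of the following.
\begin{enumerate}
\item The infinite binary tree with its two successor relations.
\item The countable linear orders, and the countable well-orders.
\item The countable rooted trees whose nodes have finite depth, with the child and descendant relations.
\item The countable sets with $k$ nested equivalences ${\sim_1}\supseteq\dots\supseteq{\sim_k}$.
\item The finite graphs of clique-width at most $k$.
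\end{enumerate}
In items 2--4 one may instead take only the finite structures. For sentences with first-order background formulae, one may also drop countability in these items. In particular, $\UF(\leq)$ is decidable.
\end{corollary}
\begin{proof}
The $\MSO$-theory of the binary tree is decidable, and finiteness is $\MSO$-definable in it \cite{Rab69}. The order $(\mathbb Q,\leq)$ and the tree of finite sequences of natural numbers are definable on subsets of the binary tree. Up to isomorphism, the structures in items 2--4 are the subsets of $\mathbb Q$ (or the well-ordered ones), the prefix-closed sets of sequences, and the subsets of $\mathbb N^{k+1}$ with $\sim_i$ meaning agreement on the first $i$ coordinates. So $\MSOf$ is decidable over these classes and over their finite members. Decidability of $\MSO$ over the class in item 5 is standard \cite{CE12}. Now apply Corollary~\ref{transfer}. Without countability, the classes in items 2--4 are closed under elementary substructures, so for first-order sentences the L\"owenheim--Skolem theorem applies.
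\end{proof}

Uniformity of the uninterpreted relations cannot be dropped: without it, the one-dimensional fragment is undecidable over words with one extra binary relation \cite[Theorem 4.11]{KK21}. We do not know whether the finiteness predicate or the countability assumption can be removed from Theorem~\ref{main}.

\section{Complexity of $\UF$ with a linear order}

The general translation does not give a good complexity bound. In this section we use the order to obtain a simpler translation, and we prove a matching lower bound. Exponential means $2^{p(|\varphi|)}$ for a polynomial $p$, and doubly exponential is understood likewise.

For a word $u=Q_1\dots Q_j$ of unary symbols, the \emph{gap atom} $\gap_u(y,z)$ states that there are $y<v_1<\dots<v_j<z$ with $Q_i(v_i)$ for all $i$. For the empty word it states $y<z$. We allow $-\infty$ in place of $y$ and $+\infty$ in place of $z$. A \emph{gap formula} is a Boolean combination of unary atoms, equalities, order atoms and gap atoms. A \emph{gap sentence} is a conjunction of sentences $\forall x\,\psi(x)$, where $\psi$ is a Boolean combination of formulae $\exists\bar y\,\theta(x,\bar y)$ and each $\theta$ is a gap formula. Its \emph{weight} is the sum of the number of its unary symbols, the largest number of variables in one $\theta$, and the total length of the distinct words in its gap atoms.

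Call a conjunct \emph{anchored} if it has the form
\[
\forall y\bigl(Q(y)\rightarrow\exists(X\setminus\{y\})\,\gamma\bigr),
\]
where $y\in X$ and $\gamma$ is a Boolean combination of $X$-atoms and gap formulae with free variables in $X$.

\begin{lemma}\label{anchor}
Each $\UF(\leq)$-sentence can be transformed in exponential time into a conjunction of universal conjuncts with quantifier-free matrices of polynomial size, anchored conjuncts with polynomially many variables, and a gap sentence. The two sentences are satisfiable over the same linear orders.
\end{lemma}
\begin{proof}
Pass to normal form. A \emph{letter} is a complete type over its unary symbols. Introduce and define a unary symbol for each letter. A \emph{diagram} of a tuple of variables specifies their letters and their order, including equalities. Under a diagram $\delta$, a matrix $\beta$ reduces to a Boolean combination $\beta_\delta$ of its $\rho$-atoms. If some but not all variables of $\delta$ are quantified existentially, the result is equivalent to the diagram of the remaining variables together with one gap atom for each interval that they determine.

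Consider a conjunct $\forall x(P(x)\rightarrow\exists\bar y\,\beta)$ with live set $X$. For each diagram $\delta$ of $x\bar y$ take a fresh $P_\delta$. Require that these sets cover $P$ and that
\begin{equation}\label{onediagram}
\forall x\bigl(P_\delta(x)\rightarrow\exists\bar y(\delta\wedge\beta_\delta)\bigr).
\end{equation}
If $x$ is live, or $\delta$ equates it with a live variable, then eliminating the variables outside $X$ turns \eqref{onediagram} into an anchored conjunct.

Otherwise let $y$ and $z$ be live variables nearest to $x$ from below and from above in $\delta$. If one is missing, use $-\infty$ or $+\infty$. The consequent of \eqref{onediagram} can be written as
\[
\lambda(x)\wedge\exists X\bigl(\gamma\wedge\gap_u(y,x)\wedge\gap_v(x,z)\bigr),
\]
where $\lambda$ is a letter and $\gamma$ is the conjunction of $\beta_\delta$ and a gap formula in $X$. If $y=-\infty$, take a fresh $Z$, add $\forall z(Z(z)\rightarrow\exists(X\setminus\{z\})\,\gamma)$, and replace the consequent by
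\[
\lambda(x)\wedge\gap_u(-\infty,x)\wedge\exists z\bigl(Z(z)\wedge\gap_v(x,z)\bigr).
\]
The case $z=+\infty$ is symmetric.

In the remaining case take fresh $H$, $Y$ and $Z$. Add the anchored conjuncts
\begin{align*}
&\forall y\bigl(Y(y)\rightarrow\exists(X\setminus\{y\})(\gamma\wedge\gap_{uHv}(y,z))\bigr),\\
&\forall z\bigl(Z(z)\rightarrow\exists(X\setminus\{z\})(\gamma\wedge\gap_{uHv}(y,z))\bigr),
\end{align*}
and replace the consequent by the conjunction of $\lambda(x)$ and
\begin{multline}\label{cover}
\exists y\bigl(Y(y)\wedge\gap_u(y,x)\wedge\neg\gap_{uH}(y,x)\bigr)\\
\vee\ \exists z\bigl(Z(z)\wedge\gap_v(x,z)\wedge\neg\gap_{Hv}(x,z)\bigr).
\end{multline}

To verify this, associate with each tuple satisfying $\gamma$ the convex set
\[
I(y,z):=\{a\mid\gap_u(y,a)\wedge\gap_v(a,z)\}.
\]
Suppose that the new conjuncts hold and that $x$ satisfies the first disjunct of \eqref{cover} with witness $y$. Some associated set $I(y,z)$ contains a point $a\in H$. As $\gap_{uH}(y,x)$ fails, $x\leq a$, and so $x\in I(y,z)$. The other disjunct is symmetric. Thus \eqref{onediagram} holds.

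Conversely, suppose that \eqref{onediagram} holds. Let $H$ be a maximal subset of the union of the associated sets that has at most one point in each of them. Let $Y$ and $Z$ collect the points $y$ and $z$ of the associated sets $I(y,z)$ that intersect $H$. The new anchored conjuncts then hold. By maximality, each $x\in P_\delta$ lies in an associated set $I(y,z)$ together with some $a\in H$. If $x\leq a$, then $\gap_{uH}(y,x)$ would put a second point of $H$ in this set, so the first disjunct of \eqref{cover} holds. If $x\geq a$, the second one holds.
\end{proof}

For anchored conjuncts, a table can belong to a clause $(a,i)$ only if $a$ is in its support. Thus each site is met by boundedly many clauses, and we can replace peelability by a local condition.

Suppose that each site of a clause system is met by at most $d\geq1$ clauses, and let $q:=2d^4+1$. A \emph{labelling} consists of a set $P$ of clauses and, for each $c\in P$, a colour $\chi(c)\in[q]$ and sets $\Out(c),\Cl(c)\subseteq[q]$. Let $P_e$ be the set of clauses in $P$ that meet the site $e$. A clause $c\in P_e$ \emph{owns} $e$ if $\chi(c')\in\Out(c)$ and $\chi(c)\notin\Out(c')$ for all other $c'\in P_e$. A site has at most one owner. A clause $c'$ is a \emph{client} of $c$ if $\chi(c')\in\Cl(c)$ and $c'\in P_e$ for some $e$ owned by $c$.

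\begin{lemma}\label{local}
Such a system is satisfiable if and only if it has a labelling in which
\begin{enumerate}
\item each clause outside $P$ meets at least $d$ sites $e$ with $P_e=\emptyset$;
\item each clause in $P$ is a client of some clause;
\item each clause in $P$ owns fewer than $d$ sites, and a consistent set of literals from these sites hits all its clients.
\end{enumerate}
\end{lemma}
\begin{proof}
Given a labelling, conditions 2 and 3 let us hit all of $P$ using owned sites. For the other clauses we use a matching, as in \cite{Tov84}. Choose $d$ sites for each of them by condition 1. Each site is chosen at most $d$ times, so Hall's theorem for families of finite sets \cite{Hal48} gives these clauses distinct sites. None of these sites has an owner.

Conversely, fix a solution. Build a well-ordered set $P$ by transfinite recursion: while some clause outside $P$ meets fewer than $d$ sites $e$ with $P_e=\emptyset$, append one such clause. At the end condition 1 holds. If $P_e\neq\emptyset$, let $o(e)$ be its first member. Each clause equals $o(e)$ for fewer than $d$ sites. The set
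\[
N(c):=\bigcup\{P_e\mid o(e)=c\}\setminus\{c\}
\]
has at most $(d-1)^2$ members, all later than $c$. For $c\in P$ choose a site $f(c)$ in which the solution hits $c$, and let $g(c):=o(f(c))$.

By the colouring fact, choose $\chi$ so that each $c$ differs in colour from all members of $\bigcup_{c'\in N(c)}N(c')$ and from all other members of $N(g(c))\cup\{g(c)\}$. Put $\Out(c):=\chi(N(c))$ and $\Cl(c):=\chi(g^{-1}(c))$. The first requirement on $\chi$ makes $o(e)$ the owner of $e$. Hence every member of $g^{-1}(c)$ is a client of $c$. Any client of $c$ lies in $N(c)\cup\{c\}$ and has the colour of some $c''\in g^{-1}(c)$, so it equals $c''$ by the second requirement. The clients of $c$ are thus exactly $g^{-1}(c)$. This gives condition 2, and the fixed solution gives condition 3.
\end{proof}

\begin{lemma}\label{togap}
From a $\UF(\leq)$-sentence one can compute in doubly exponential time a gap sentence of exponential weight that is satisfiable over the same countable linear orders.
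\end{lemma}
\begin{proof}
Apply Lemma~\ref{anchor}, keep the gap sentence that it produces, and apply Proposition~\ref{tables} to the other conjuncts. Supports have polynomial size $k$, the number $m$ of anchored conjuncts is exponential, and each site is met by at most $d:=km+1$ clauses. A support carries doubly exponentially many tables.

Membership of a given table in a clause is expressed by a gap formula in an enumeration of its support. The same holds for admissibility: split each universal matrix by diagrams and eliminate the variables that are not live. Only exponentially many words of polynomial length occur.

A labelling is described by $m(1+3q)$ unary symbols. All clauses meeting a site are located on its support, so ownership and the condition $P_e=\emptyset$ are gap formulae. For a clause $(x,i)$, conditions 1 and 2 of Lemma~\ref{local} then quantify existentially over at most $d$ supports. Condition 3 is a disjunction over $j<d$ of the conjunction of two statements. The first says that there are no $j+1$ distinct owned sites. The second says that there are $j$ distinct owned sites $e$, with admissible tables on them, that hit every member of the sets $P_e$ whose colour is in $\Cl((x,i))$.

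Adding the statement that every support has an admissible table, we get a gap sentence. Its blocks have at most $dk+1$ variables, so its weight is exponential. Listing the choices of support sizes and tables takes doubly exponential time.
\end{proof}

We decide gap sentences by temporal logic with strict Until and Since over $(\mathbb R,<)$, whose satisfiability problem is in $\mathrm{PSPACE}$ by a theorem of Reynolds \cite{Rey10}. This logic is used for a similar purpose in \cite{Mic26}, and the patterns below are formulae of the kind used in \cite{Rab14}.

\begin{lemma}\label{temporal}
Satisfiability of gap sentences of length $s$ and weight $N$ is decidable in space $s^{O(1)}2^{N^{O(1)}}$, over countable linear orders, countable well-orders, finite orders and $\omega$.
\end{lemma}
\begin{proof}
Represent a countable order by a nonempty set $\Dom\subseteq\mathbb R$, with all unary symbols false outside it. We translate each formula $\exists\bar y\,\theta(x,\bar y)$ into temporal logic.

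Let $W$ be the set of factors of the words in the gap atoms. For an open interval $J$, let $W(J)$ be the set of words of $W$ that occur along an increasing sequence of points of $J$. The truth of $\theta$ is determined by the order of the points $x,\bar y$, the symbols true at them, and the sets $W(J)$ for the open intervals into which they cut $\mathbb R$.

A \emph{pattern} is a sequence $B_0A_1B_1\dots A_hB_h$ of sets of propositions, with a distinguished index $j\in[h]$. It holds at $x$ if there are
\[
-\infty=p_0<p_1<\dots<p_h<p_{h+1}=+\infty
\]
with $p_j=x$, such that $A_i$ is the set of propositions true at $p_i$, and only propositions from $B_i$ are true in $(p_i,p_{i+1})$. Nested Until and Since operators express this by a formula of size polynomial in $h$ and $N$.

A word is \emph{read} along a sequence of sets by picking its successive symbols from sets at increasing positions. For $i<i'$, let $W^-(i,i')$ be the set of words of $W$ readable along $A_{i+1}\dots A_{i'-1}$. Let $W^+(i,i')$ be the set of those readable along $B_iA_{i+1}\dots A_{i'-1}B_{i'-1}$ when each $B$-set may be repeated. Whenever the pattern holds,
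\[
W^-(i,i')\subseteq W((p_i,p_{i'}))\subseteq W^+(i,i').
\]
Call the pattern \emph{good} if $x,\bar y$ can be assigned to indices $i$ with $\Dom\in A_i$, with $x$ assigned to $j$, so that the following holds. The sets $W^-$ and $W^+$ agree between consecutive used indices, counting $0$ and $h+1$ as used, and the resulting data make $\theta$ true. A good pattern implies $\exists\bar y\,\theta$.

Conversely, suppose that $\theta(x,\bar y)$ holds. Select the points $x,\bar y$. For each interval $J$ that they determine and each nonempty $u\in W(J)$, select the points of one occurrence of $u$ in $J$. Let $b_u$ be the infimum of the last points of all its occurrences in $J$, and select $b_u$ too unless it is the left endpoint of $J$. This gives $h\leq N^{O(1)}$ points $p_i$. Let $A_i$ be the set of propositions true at $p_i$, and let $B_i$ be the set of those true somewhere in $(p_i,p_{i+1})$. The resulting pattern holds at $x$, and $W^-=W(J)$ for each $J$.

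To prove $W^+=W(J)$, we show by induction on length that if a nonempty $u\in W$ is read within $J$, ending in $A_i$ or $B_i$, then $u\in W(J)$ and $b_u\leq p_i$. Write $u=u'Q$. Choose a point $p$ satisfying $Q$, with $p=p_i$ in the first case and $p\in(p_i,p_{i+1})$ in the second. If $u'$ is nonempty, the induction hypothesis gives $b_{u'}<p$, so $u'$ has an occurrence in $J$ ending before $p$. Hence $u\in W(J)$ and $b_u\leq p$. As $b_u$ is a selected point or the left endpoint of $J$, we get $b_u\leq p_i$. The pattern is therefore good.

So $\exists\bar y\,\theta$ is equivalent on $\Dom$ to the disjunction of the good patterns of length $N^{O(1)}$. These can be listed in time $s^{O(1)}2^{N^{O(1)}}$. The connectives and the outer quantifier over $\Dom$ translate directly.

For well-orders we add that $\Dom$ is bounded below and accumulates at no point from the right. For finite orders we add that it is bounded and has no accumulation point. For $\omega$ we add that it is bounded below, unbounded above and has no accumulation point. These conditions are expressible with Until and Since. Reynolds' theorem now gives the bound.
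\end{proof}

\begin{theorem}\label{complexity}
The satisfiability problem of $\UF(\leq)$ is $\mathrm{2EXPSPACE}$-complete over each of the following: all linear orders, all well-orders, all finite linear orders, and $\omega$.
\end{theorem}
\begin{proof}
By the L\"owenheim--Skolem theorem, countable orders suffice. The upper bound thus follows from Lemmas~\ref{togap} and~\ref{temporal}.

For the lower bound, let $\eta$ be quantifier-free over $\leq$ and unary symbols. For a fresh $R$, the models of $\forall x\exists\bar y\forall\bar z\,\eta$ are the reducts of the models of the $\UF(\leq)$-sentence
\[
\forall x\exists\bar y\,R(x,\bar y)\ \wedge\ \forall x\forall\bar y\forall\bar z\bigl(R(x,\bar y)\rightarrow\eta\bigr).
\]
So we may require every $x$ to satisfy a given $\exists^*\forall^*$-formula. Such formulae are closed under conjunction and disjunction. We use them to build two levels of counters in the manner of Stockmeyer \cite{Sto74}.

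Fix a deterministic machine that halts on each input $w$ within space $\kappa-2$, where $\kappa=2^{2^n}$ and $n\geq|w|+2$ is polynomial in $|w|$. Write its run as an infinite word $a_0a_1\dots$ of configurations of length $\kappa$, each beginning with $\#$, and repeat the halting configuration forever. For $j\geq\kappa$ we have $a_j=\#$ if $a_{j-\kappa}=\#$. Otherwise $a_j=f(a_{j-\kappa-1},a_{j-\kappa},a_{j-\kappa+1})$ for a fixed function $f$.

Encode $a_j$ by a \emph{segment} of $2^n$ positions. Position $i$ of the segment carries its \emph{index} $i$, written with $n$ unary symbols. It satisfies a further symbol $B$ if bit $i$ of the \emph{address} $j\bmod\kappa$ is one, with the least significant bit first. The last position, called an \emph{end}, carries $a_j$, and other positions carry no tape symbol. The following rules determine the label of a position $x$ from the earlier positions.
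\begin{enumerate}
\item Either $x$ is least and has index $0$, or it has an immediate predecessor whose index is one less modulo $2^n$.
\item If no earlier position has the index of $x$, then $\neg B(x)$. Otherwise there is a last such position $y$, and $B$ differs at $x$ and $y$ exactly when all positions before $y$ in its segment satisfy $B$.
\item If $x$ is an end in the first configuration, it carries the symbol prescribed by $w$. If it is a later end, its symbol is computed as above from the end $y$ lying $\kappa$ segments earlier and the ends adjacent to $y$.
\end{enumerate}

Each rule is an $\exists^*\forall^*$-formula of polynomial size whose quantifiers are bounded by $x$. For rules 1 and 2, guess the positions mentioned and the first position of the segment of $y$, and check universally that they are the nearest ones of their kind. A position failing $B$ is guessed when one is needed.

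For rule 3, note that $B$ gives the top address bit at each end. So $x$ is in the first configuration exactly when there are no ends $z<z'\leq x$ with $B(z)\wedge\neg B(z')$. Its symbol is then found by counting earlier ends up to $|w|+2$. An end $y<x$ lies exactly $\kappa$ segments before $x$ if and only if the two segments have the same address and $[y,x]$ has no four ends on which $B$ alternates. Indeed, the top bit changes twice in each full cycle of addresses. Once the first positions of the two segments are guessed, both conditions are universal, since equality of addresses says that positions with equal indices agree on $B$.

We finally require that there is a least element, that no element carries a rejecting state, and that each element not carrying an accepting state has an immediate successor. By induction on positions, every model begins with the encoding of the run, at least up to the first halting state. Hence the existence of a model implies that $w$ is accepted. Conversely, if $w$ is accepted, the full encoding is a model of order type $\omega$, and its prefix ending at the first accepting state is a finite model. This proves hardness in all four cases.
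\end{proof}

\end{document}
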